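# How Far Particle Message Passing Separates Classes under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph Atomic Message Passing (HAMP) separates classes by attraction, repulsion and an Allen–Cahn force, and this separation has been asserted to survive Brownian noise. We determine how far it survives at infinite depth. Our setting has two classes, $N$ nodes with boundedly many neighbors each, and constant bounded symmetric forces that attract within classes and repel between them. The noise level $\epsilon\le1$ is fixed and $N$ is large. On hypertrees, the first-order system does asymptotically no better than chance for any such forces, and the second-order system cannot align nodes at distance beyond $e^{C/\epsilon^2}\log N$. We match the latter bound up to the constant in the exponent. For small $\epsilon$ and every hypergraph of diameter at most $e^{c/\epsilon^2}\log N$, we construct forces under which, with high probability, the normalized second-order features of all but $o(N)$ nodes form two antipodal clusters, one per class. This gives an exact formula for the best asymptotic class alignment on hypertrees in the small-noise limit. An example shows that normalization cannot be omitted.

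## 1 Introduction

Hypergraph neural networks can be designed as interacting particle systems, with time playing the role of depth. Ma, Yi, Liò, Jin and Wang [13] propose two such networks. In HAMP-I the forces act on the features. In HAMP-II they act on velocities, whose integrals are the features. Both networks include Brownian noise.

The theory in [13] assumes that nodes of the same class attract and nodes of different classes repel. Its separation results concern the noiseless systems. A remark at the end of its Appendix B states, without proof, that separability also holds with noise. The experiments suggest that the second-order system is the more stable one. This raises two questions. On which hypergraphs can separation survive noise? Can the second-order system provably do something that the first-order system cannot?

We answer both questions for hypertrees, and our positive result holds for general hypergraphs. We keep the two-class sign assumption, take the force coefficients constant and bounded, bound the number of neighbors, and let the depth tend to infinity before $N$. Our contributions are as follows.

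- **A limit for first order.** On large hypertrees, noisy HAMP-I loses the classes for every choice of forces. For classes of comparable size, the $L_2$ separation ratio of [13] diverges.
- **A limit for second order.** On hypertrees, noisy HAMP-II cannot align nodes at distance greater than $e^{C/\epsilon^2}\log N$.
- **A matching construction.** For small $\epsilon$, on every large hypergraph of diameter at most $e^{c/\epsilon^2}\log N$, suitable forces make the normalized HAMP-II features separate almost all nodes.
- **The exact optimum.** On hypertrees, as $N\to\infty$ and then $\epsilon\to0$, the best alignment of HAMP-II equals the fraction of node pairs at logarithmic distance.

The first item is a version of a classical fact about spin systems on trees. The other three are the main results.

## 2 Preliminaries

**Hypergraphs.** Let $\mathcal G=(\mathcal V,\mathcal E)$ have $N$ nodes. Two distinct nodes are *neighbors* if they share a hyperedge, and $\operatorname{dist}$ is the distance in the neighbor graph. Throughout, every node has at most $k$ neighbors, where $k\ge3$ is fixed. We call $\mathcal G$ a *hypertree* if its node–hyperedge incidence graph is a tree. Put
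$$q(L)=N^{-2}\,\#\{(i,j)\in\mathcal V^2:\operatorname{dist}(i,j)\le L\}.$$

**Classes.** Labels $s_i\in\{\pm1\}$ define two classes. Along a sequence of hypergraphs, the classes are *comparable* if each contains a fraction of the nodes bounded away from zero.

**Constants.** We fix the Allen–Cahn strength $\delta>0$ and the number of channels $d\ge1$, and assume $0<\epsilon\le1$. Positive constants $c,C$ depend only on $k,\delta$, while $c_\epsilon,C_\epsilon$ may also depend on $\epsilon$. "Large $N$" means $N\ge N_0(k,\delta,d,\epsilon)$.

## 3 Hypergraph Message Passing based on Noisy Particle Dynamics

**Interaction Force.** Let $a_{ij}$ be the sum of the interaction coefficients of $i$ and $j$ over the hyperedges containing both. We call the forces *admissible* if the $a_{ij}$ are constants, vanish unless $i,j$ are neighbors, and satisfy
$$a_{ij}=a_{ji},\qquad s_is_ja_{ij}\ge0,\qquad \sum_j|a_{ij}|\le1 .$$
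The first two conditions are those of [13, Section 5]. The third fixes the unit of time.

**First- and Second-order SDEs.** The attributes $\mathbf p_i\in\mathbb R^d$ solve, channel by channel,
$$\mathrm d\mathbf p_i=\Big[\sum_j a_{ij}(\mathbf p_j-\mathbf p_i)+\delta(1-\mathbf p_i^2)\mathbf p_i\Big]\mathrm dt+\epsilon\,\mathrm dB_i, \tag{1}$$
with independent standard Brownian motions $B_i$. The features are
$$\text{HAMP-I: }\ \mathbf x(t)=\mathbf p(t),\qquad\qquad \text{HAMP-II: }\ \mathbf x(t)=\mathbf x(0)+\int_0^t\mathbf p(t')\,\mathrm dt' .$$

**Measures of Separation.** Section 4 shows that $\mathbf x(t)$ for HAMP-I, and $\mathbf x(t)/\sqrt t$ for HAMP-II, converge in law to a limit $\mathbf z$ that does not depend on the input. Noise keeps the Dirichlet energy positive whether or not the classes separate, so we use two finer quantities. The first is the ratio of [13],
$$\lambda_\infty=\frac{\operatorname{var}(\mathbf z^{(1)})+\operatorname{var}(\mathbf z^{(2)})}{\|\bar{\mathbf z}^{(1)}-\bar{\mathbf z}^{(2)}\|^2},$$
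formed from the empirical variances and means of the two classes. It is the limit in law of their $\lambda(t)$. The second is the *alignment* of the normalized features $\mathbf u_i=\mathbf z_i/\|\mathbf z_i\|$,
$$A=\mathbb E\,\Big\|\frac1N\sum_i s_i\mathbf u_i\Big\|^2\in[0,1].$$
We write $A_{\rm I}$ and $A_{\rm II}$ for the two systems. For $d=1$, $A=\mathbb E(2\,\mathrm{acc}-1)^2$, where $\mathrm{acc}$ is the accuracy of classification by sign. Thus $A=0$ is chance, and $A=1$ is perfect recovery up to exchanging the class names.

## 4 Scale Translation: Equilibrium and Time Averages

**Equilibrium.** The channels are independent copies, so consider one. The usual change of signs for balanced networks [1], $y_i=s_ip_i$, turns (1) into $\mathrm dy=-\nabla\Phi\,\mathrm dt+\epsilon\,\mathrm dB$, where
$$\Phi(y)=\sum_iU_i(y_i)-\sum_{i<j}w_{ij}y_iy_j,\qquad U_i(t)=\frac\delta4t^4-\frac{b_i}2t^2, \tag{2}$$
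with $w_{ij}=|a_{ij}|$ and $b_i=\delta-\sum_ja_{ij}$. Put $\beta=2/\epsilon^2$. This diffusion is reversible for $\mu\propto e^{-\beta\Phi}$, has a spectral gap, and converges to $\mu$ in total variation from every starting point [2]. So each channel of $(s_i\mathbf z_i)_i$ has law $\mu$ for HAMP-I.

**Time Averages.** Let $P_t$ be the semigroup. For centered $g,g'\in L^2(\mu)$, define
$$\langle g,g'\rangle_{-1}=\frac1\beta\int_0^\infty\mathbb E_\mu[g\,P_tg']\,\mathrm dt,\qquad\text{so that}\qquad \|g\|_{-1}=\sup_f\frac{\mathbb E_\mu[gf]}{(\mathbb E_\mu|\nabla f|^2)^{1/2}}. \tag{3}$$
The Kipnis–Varadhan theorem [12] states that, in stationarity, $t^{-1/2}\int_0^tg(y(t'))\,\mathrm dt'$ converges in law to $\mathcal N(0,2\beta\|g\|_{-1}^2)$. Convergence in total variation extends this to every starting point. So for HAMP-II each channel of $(s_i\mathbf z_i)_i$ has law
$$\mathcal N(0,2\beta\Sigma),\qquad \Sigma_{ij}=\langle y_i,y_j\rangle_{-1}. \tag{4}$$

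The covariance (4) weights each mode by its lifetime. A faint but very slow mode can therefore dominate HAMP-II while being invisible to HAMP-I.

## 5 Theory of Separation under Noise

All proofs are in Appendix B.

**Why Does HAMP-I Lose the Classes?** In a hypertree there is a single route between two nodes, and noise can break it at every hyperedge.

**Proposition 5.1 (Limit for HAMP-I).** *On a hypertree with $N$ large, for all labels and admissible forces,*
$$0\le s_is_j\,\mathbb E\langle\mathbf u_i,\mathbf u_j\rangle\le 2d\exp\big(-e^{-C/\epsilon^2}\operatorname{dist}(i,j)\big),\qquad A_{\rm I}\le N^{-c_\epsilon}.$$
*For fixed $\epsilon$ and comparable classes, $\lambda_\infty\to\infty$ in probability as $N\to\infty$.*

Hence the sign assumption and connectivity cannot give a noisy version of [13, Proposition 5.1] with constants independent of $N$.

**How Far Can HAMP-II Reach?** On a hypertree, no mode lives longer than a power of $N$. This compensates for exponential decay over a logarithmic distance only.

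**Proposition 5.2 (Limit for HAMP-II).** *On a hypertree with $N$ large, for all labels and admissible forces, $|\mathbb E\langle\mathbf u_i,\mathbf u_j\rangle|\le1/N$ whenever $\operatorname{dist}(i,j)>e^{C/\epsilon^2}\log N$. Consequently*
$$A_{\rm II}\le q\big(e^{C/\epsilon^2}\log N\big)+1/N .$$
*If $\epsilon$ is fixed, the classes are comparable and the right side tends to zero, then $\lambda_\infty\to\infty$ in probability.*

**Why Is This Reach Attained?** Small diameter forces a spanning tree to contain a small, highly branched subtree. We show that this subtree has a very slow mode. We then couple all other nodes weakly enough that they relax quickly and merely follow it.

**Proposition 5.3 (Separation of HAMP-II).** *There are $c,\epsilon_0>0$, depending only on $k,\delta$, with the following property. Let $\epsilon\le\epsilon_0$, let $N$ be large, and let $\mathcal G$ be any connected hypergraph of diameter at most $e^{c/\epsilon^2}\log N$. There are weights $w_{ij}\ge0$ and a set $R$ of at least $N-N^{1-\epsilon^2/9}$ nodes such that, for every labeling, the forces $a_{ij}=s_is_jw_{ij}$ are admissible and, with probability at least $1-1/N$, some unit vector $\mathbf u$ satisfies*
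$$\|\mathbf u_i-s_i\mathbf u\|\le 1/N\qquad\text{for all }i\in R .$$
*In particular $A_{\rm II}\ge1-7N^{-\epsilon^2/9}$.*

The two bounds combine into an exact formula.

**Proposition 5.4 (Optimal alignment on hypertrees).** *For every sequence of labeled hypertrees with $N\to\infty$,*
$$\lim_{\epsilon\to0}\ \limsup_{N\to\infty}\ \sup_{a\text{ admissible}}A_{\rm II}\;=\;\lim_{K\to\infty}\ \limsup_{N\to\infty}\ q(K\log N).$$
*In contrast, $\sup_aA_{\rm I}\to0$ for every fixed $\epsilon\in(0,1]$.*

## 6 Examples

**Regular Hypertrees.** Take a complete binary tree, and let each internal node form one hyperedge with its two children. The diameter is $O(\log N)$. For every small fixed $\epsilon$, all admissible forces give $A_{\rm I}\to0$, while suitable forces give $A_{\rm II}\to1$. On this family the critical noise level is zero for HAMP-I and positive for HAMP-II.

**Subdivided Trees.** Replace each edge of a complete binary tree of height $m$ by a path of length $L=\lceil e^{C/\epsilon^2}\rceil$, with $C$ from Proposition 5.2. The diameter is at most $3L\log N$. As $m\to\infty$, almost all pairs are at distance at least $mL>L\log N$, so $A_{\rm II}\to0$ for all admissible forces. The diameter condition in Proposition 5.3 is therefore optimal up to the value of $c$.

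**Trees with Pendant Paths.** The normalization in Proposition 5.3 is necessary.

**Proposition 6.1.** *Attach a path of $m$ nodes to each leaf of a complete binary tree of height $m$. The diameter is at most $6\log N$. Nevertheless, for fixed $\epsilon$, comparable classes and any admissible forces, HAMP-II has $\lambda_\infty\to\infty$ in probability as $m\to\infty$.*

## 7 Related Work

**Hypergraph Neural Networks.** The closest work is [13], which extends Allen–Cahn message passing [18] to hypergraphs, second order and noise. Zhou et al. [19] use a reaction term against hypergraph over-smoothing. Baranwal [3] studies the statistical value of depth on sparse graphs with noisy input features. We know of no earlier result on when second-order propagation separates classes under noise injected at every layer.

**Collective Dynamics.** Fang, Ha and Jin [9] prove bi-cluster flocking with attraction, repulsion and Rayleigh friction, without noise. Jin and Shu [11] prove separation when the communication rates are random. A recent paper [20] obtains order on a tree from nonreciprocal dynamics. Our forces are reciprocal, and the order appears only in the time integral.

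**Spin Systems on Trees.** The absence of long-range order on trees with free boundary is classical [7]. For Ising Glauber dynamics, Berger, Kenyon, Mossel and Peres [5] bound the relaxation time by the cutwidth. Using recursive majority [14], they also show that it is $N^{\Theta(\beta)}$ on regular trees at low temperature. Lemma B.8 adapts that test function to continuous spins and to irregular trees with long unbranched stretches. It also uses the signature counting idea of Pach, Solymosi and Tardos [16].

Several other tools are borrowed. Lemma B.3(b) is the argument of Bauerschmidt and Bodineau [4], and its iteration is in the spirit of localization schemes [6]. Lemma B.2(b) is an analogue of Newman's covariance inequality [15]. Lemma B.6 is a continuous-spin form of the broadcast representation in [8].

## 8 Conclusion

For constant admissible forces on hypertrees, integrating the noisy dynamics extends the range of class alignment from a bounded distance to $e^{\Theta(1/\epsilon^2)}\log N$ at small noise. Typical distances in a hypergraph with bounded neighborhoods are at least of order $\log N$. The extra factor is therefore exactly what makes separation of normalized features possible on hypertrees of logarithmic diameter. Characterizing the hypergraphs of larger diameter on which cycles restore separation remains open.

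## References

[1] C. Altafini. Consensus problems on networks with antagonistic interactions. *IEEE Trans. Automat. Control* 58, 2013.

[2] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.

[4] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276, 2019.

[5] N. Berger, C. Kenyon, E. Mossel, Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields* 131, 2005.

[6] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

[7] T. P. Eggarter. Cayley trees, the Ising problem, and the thermodynamic limit. *Phys. Rev. B* 9, 1974.

[8] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.

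[9] D. Fang, S.-Y. Ha, S. Jin. Emergent behaviors of the Cucker–Smale ensemble under attractive-repulsive couplings and Rayleigh frictions. *Math. Models Methods Appl. Sci.* 29, 2019.

[10] G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

[11] S. Jin, R. Shu. Collective dynamics of opposing groups with stochastic communication. *Vietnam J. Math.* 49, 2021.

[12] C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.

[13] Y. Ma, K. Yi, P. Liò, S. Jin, Y. G. Wang. How particle system theory enhances hypergraph message passing. arXiv:2505.18505.

[14] E. Mossel. Recursive reconstruction on periodic trees. *Random Structures Algorithms* 13, 1998.

[15] C. M. Newman. Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 1980.

[16] J. Pach, J. Solymosi, G. Tardos. Remarks on a Ramsey theory for trees. *Combinatorica* 32, 2012.

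[17] B. Simon, R. B. Griffiths. The $(\phi^4)_2$ field theory as a classical Ising model. *Comm. Math. Phys.* 33, 1973.

[18] Y. Wang, K. Yi, X. Liu, Y. G. Wang, S. Jin. ACMP: Allen–Cahn message passing with attractive and repulsive forces for graph neural networks. *ICLR*, 2023.

[19] Z. Zhou, M. Zhou, Y. Chen, D. Zhao, X. Qi, G. Yan. From diffusion to reaction-diffusion: a dynamical-systems view of oversmoothing in hypergraph neural networks. arXiv:2607.15773.

[20] An intrinsically active ordered phase on a tree. arXiv:2612.15477.

## A Algorithm

The *rank*, or Strahler number, of a leaf of a rooted tree is $0$. The rank of any other node is the maximum rank of its children, plus one if at least two children attain that maximum. Let $v\ge1$ be the constant of Lemma B.1, and put
$$w_*=\frac{\min\{1,\delta/2\}}k,\qquad K=e^{c/\epsilon^2},\qquad \ell=\lceil3K\log(2kK)\rceil,\qquad J=\frac1{4kv\ell}.$$
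The constant $c$ is chosen in (7) below.

**Algorithm 1 (The weights of Proposition 5.3).**

1. Take a breadth-first spanning tree $T$ of the neighbor graph, and let $r$ be the rank of its root. Put $H=\lfloor r/16\rfloor$, $\Lambda=(400kv\ell)^{4r}$ and $\omega=\Lambda^{-7}$.
2. Among the nodes of rank $8H$, choose $o$ with the smallest subtree $T_o$. Let $o'$ be its parent and $R=\mathcal V\setminus T_o$.
3. Give weight $w_*$ to the edges of $T_o$, and weight $\omega/\beta$ to the edge $oo'$.
4. Call an edge of $T$ inside $R$ *weak* if its endpoints have different ranks, or if the depth of its lower endpoint is a multiple of $\ell$. Give weak edges weight $J/\beta$, and the other edges of $T$ inside $R$ weight $w_*$.
5. Give all remaining pairs weight $0$.

**Limitations Discussion.** As in the theory of [13], the signs of the forces agree with the labels, and we do not address learning them. The results concern the continuous-time system at infinite depth. They do not cover feature-dependent forces or the activation and residual terms of the implemented networks. The construction uses one weight that is polynomially small in $N$.

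## B Theoretical Results and Proof

We work in one channel and recall that $\beta\ge2$. A *model* is a measure $\mu\propto e^{-\beta\Phi}$ as in (2), on any finite set of nodes, with $w_{ij}\ge0$, $\sum_jw_{ij}\le1$ and $|b_i|\le\delta+2$. It is *standard* if $|b_i|\le\delta+1$. Admissible forces give standard models. Deleting nodes while keeping the remaining coefficients preserves this property.

Write $\mu^h\propto e^{h\cdot y}\mu$. Let $\tau(\mu)$ be the least constant such that
$$\operatorname{Var}_{\mu^h}f\le\tau(\mu)\,\mathbb E_{\mu^h}|\nabla f|^2\qquad\text{for all }f,h .$$
For a product of models, $\tau$ is the maximum over the factors.

Let $W$ be a set of nodes, possibly empty, and let $\mu'$ be the model with $W$ deleted. Given $y_W$, the other coordinates have law $(\mu')^h$ for some $h$. Hence (3) and the Cauchy–Schwarz inequality give
$$\|g\|_{-1}^2\le\tau(\mu')\,\mathbb E g^2\qquad\text{whenever }\mathbb E[g\mid y_W]=0. \tag{5}$$

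### B.1 General estimates

**Lemma B.1 (Moments).** *There is $v=v(\delta)\ge1$ such that every model satisfies the following.*

*(a) $\operatorname{Var}_{\mu^h}y_i\le v$ for all $h$ and $i$.*

*(b) If $\mu$ is standard, then $\mathbb E_\mu\exp(\sum_{i\in W}y_i^2)\le e^{v|W|}$ for every $W$.*

*(c) $\mu(|y_i|\le t)\le C_\epsilon t$ for $t>0$. Moreover $\mathbb E_\mu y_i^2\ge c_\epsilon$ and $\Sigma_{ii}\ge c_\epsilon$.*

*Proof.* (a) Take independent $y,y'\sim\mu^h$ and let $\Delta=y-y'$. Integration by parts gives
$$\mathbb E\big[\Delta_i(\partial_i\Phi(y)-\partial_i\Phi(y'))\big]=2/\beta\le1 .$$
Choose $i$ maximizing $m=\mathbb E\Delta_i^2$. Since $\Delta_i(y_i^3-y_i'^3)\ge\Delta_i^4/4$, we obtain $\delta m^2/4-(\delta+3)m\le1$. This bounds $m$.

(b) For $t\in[0,1]$, the derivative of $\log\mathbb E\exp(t\sum_Wy_i^2)$ is $\sum_W\mathbb Ey_i^2$, computed in the model with $b_i$ increased by $2t/\beta\le1$ on $W$. That model is centered, so (a) bounds the derivative by $v|W|$.

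(c) The density of $y_i$ is proportional to $e^{-\beta U_i(t)}Z(t)$. By symmetry $Z$ is a mixture of functions $\cosh(\alpha t)$, so it is even and nondecreasing in $|t|$. Thus $|y_i|$ stochastically dominates the modulus of a sample from $e^{-\beta U_i}$. This gives the first two bounds. Taking $f=y_i$ in (3) gives $\Sigma_{ii}\ge(\mathbb Ey_i^2)^2$. ∎

**Lemma B.2 (Monotonicity).** *In every model:*

*(a) $0\le\mathbb E[y_iP_ty_j]\le\mathbb E[y_iy_j]$ for all $t\ge0$.*

*(b) If $g:\mathbb R\to\mathbb R$ is odd and $L$-Lipschitz, then $\|g(y_i)\|_{-1}\le L\|y_i\|_{-1}$.*

*Proof.* Since $w\ge0$, solutions driven by the same Brownian motion preserve the coordinatewise order. So $P_t$ preserves increasing functions. For Lipschitz $f,f'$ and $t>0$,
$$-\frac{\mathrm d}{\mathrm dt}\mathbb E[fP_tf']=\beta^{-1}\mathbb E[\nabla f\cdot\nabla P_tf']. \tag{6}$$
Thus $\mathbb E[y_iP_ty_j]$ is nonincreasing. It tends to zero, which proves (a).

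For (b), both functions $Ly_i\pm g(y_i)$ are increasing, so $|\partial_iP_t[g(y_i)]|\le L\,\partial_iP_ty_i$. Therefore (6) with $f=f'=g(y_i)$ is at most $L^2$ times (6) with $f=f'=y_i$. Integrate over $(t,\infty)$, and then over $t>0$. ∎

**Lemma B.3 (Relaxation).**

*(a) If the coupling graph of a model has components of at most $n$ nodes, then $\tau\le\tau_0(n,\delta,\epsilon)<\infty$.*

*(b) Let $\nu$ be a model and let $M\succeq0$ satisfy $\|M^{1/2}\operatorname{Cov}_{\nu^h}(y)M^{1/2}\|\le\frac12$ for all $h$. Then $\nu'\propto e^{y^\top My/2}\nu$ has $\tau(\nu')\le2\tau(\nu)$.*

*(c) A standard model on a hypertree with $N$ nodes has $\tau\le C_\epsilon N^{C\beta}$.*

*Proof.* (a) On each component, $\beta\Phi-h\cdot y$ is the sum of a uniformly convex function and a bounded function, with bounds independent of $h$. The Bakry–Émery and Holley–Stroock criteria [2] give the claim.

(b) Sample $y\sim(\nu')^h$ and put $\zeta=M^{1/2}y+G$, with $G$ an independent standard Gaussian vector. Given $\zeta$, the law of $y$ is $\nu^{h+M^{1/2}\zeta}$. The negative log-density of $\zeta$ has Hessian
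$$I-M^{1/2}\operatorname{Cov}(y\mid\zeta)M^{1/2}\succeq I/2,$$
so the law of $\zeta$ has Poincaré constant at most $2$. The function $F(\zeta)=\mathbb E[f\mid\zeta]$ has $\nabla F=\operatorname{Cov}(f,M^{1/2}y\mid\zeta)$, and hence $|\nabla F|^2\le\frac12\operatorname{Var}(f\mid\zeta)$. It follows that
$$\operatorname{Var}f=\mathbb E\operatorname{Var}(f\mid\zeta)+\operatorname{Var}F\le2\,\mathbb E\operatorname{Var}(f\mid\zeta)\le2\tau(\nu)\,\mathbb E|\nabla f|^2 .$$

(c) Write $\mu$ as the product model with coefficients $b_i-\sum_jw_{ij}$, multiplied by the factors $\exp(\beta w_{ij}(y_i+y_j)^2/2)$. Insert one such factor in $n=\lceil8\beta v\rceil$ equal steps. Every intermediate measure is a model, and $\operatorname{Var}(y_i+y_j)\le4v$ under every tilt. So (b) applies at each step, and one factor multiplies $\tau$ by at most $2^n$.

For a node set $W$, let $\nu_W$ be the measure on $W$ that uses only the factors inside $W$. If $|W|\ge2$, some vertex of the incidence tree splits $W$ into parts of size at most $|W|/2$. If this vertex is a node, remove the factors containing it. If it is a hyperedge, remove the factors inside it. At most $k^2$ factors are removed, and what remains is a product of measures $\nu_{W'}$ with $|W'|\le|W|/2$. Induction gives $\tau(\mu)\le\tau_0(1,\delta,\epsilon)\,2^{nk^2\log_2N}$. ∎

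**Lemma B.4 (Decay on hypertrees).** *Consider a standard model on a hypertree. Let $\Pi_{ij}$ be the conditional expectation of $\operatorname{sign}(y_iy_j)$ given all moduli $|y_l|$. There is $\kappa\ge e^{-C\beta}$ such that, with $n=\operatorname{dist}(i,j)$,*
$$\Pi_{ij}\ge0,\qquad\mathbb E\,\Pi_{ij}\le2e^{-\kappa n},\qquad\mathbb E[y_iy_j]\le Ce^{-\kappa n}.$$

*Proof.* Assume $n\ge1$. Given the moduli, the signs form a zero-field Ising model with couplings $J_{ll'}=\beta w_{ll'}|y_l||y_{l'}|$. Its correlation $\Pi_{ij}$ is the probability that $i$ and $j$ are connected in the random-cluster model. That model is dominated by independent percolation with parameters $1-e^{-2J_{ll'}}$ [10].

Let $e_1,\dots,e_n$ be the hyperedges on the route from $i$ to $j$. A connection needs an open pair inside each $e_m$, and no pair lies in two of them. With $X_m=\sum_{l\in e_m}y_l^2$, this gives
$$0\le\Pi_{ij}\le\prod_{m=1}^n\big(1-e^{-\beta X_m}\big).$$
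Let $W=\bigcup_me_m$ and $L=v(k+1)+1$. By Lemma B.1(b), $\sum_Wy_l^2\le Ln$ outside an event of probability at most $e^{-n}$. Each node lies in at most two of the $e_m$, so outside this event at least $n/2$ of the $X_m$ are at most $4L$. There $\Pi_{ij}\le e^{-\kappa n}$, with $\kappa=\frac12e^{-4L\beta}$. This bounds $\mathbb E\,\Pi_{ij}$.

Finally, $\mathbb E[y_i^2y_j^2]\le e^{2v}$ by Lemma B.1(b), so
$$\mathbb E[y_iy_j]=\mathbb E\big[|y_iy_j|\,\Pi_{ij}\big]\le ve^{-\kappa n}+e^{v}e^{-n/2}.\qquad∎$$

**Lemma B.5 (Divergence of the ratio).** *Fix $\epsilon$. For either system put $V=N^{-1}\sum_i\|\mathbf z_i\|^2$ and $Q=\|\bar{\mathbf z}^{(1)}\|^2+\|\bar{\mathbf z}^{(2)}\|^2$. If $\mathbb EQ=o(\mathbb EV)$, then $\lambda_\infty\to\infty$ in probability.*

*Proof.* We have $\lambda_\infty\ge(V-Q)/(2Q)$. By Markov's inequality it suffices to show that $\mathbb P(V\le t\,\mathbb EV)\to0$ as $t\to0$, uniformly in $N$.

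For HAMP-I, $\mathbb EV\le dv$. If $V\le t^2/2$, then at least half the nodes have $|y_i|\le t$ in the first channel. By Lemma B.1(c), this has probability at most $2C_\epsilon t$.

For HAMP-II, $V/\mathbb EV$ is a convex combination of independent $\chi_1^2$ variables. Hence
$$\mathbb P(V\le t\,\mathbb EV)\le e^{1/2}\,\mathbb Ee^{-V/(2t\mathbb EV)}\le e^{1/2}(1+1/t)^{-1/2}.\qquad∎$$

### B.2 The limits

*Proof of Proposition 5.1.* Condition on the moduli in all channels. Each channel contributes between $0$ and its own $\Pi_{ij}$ to the conditional mean of $s_is_j\langle\mathbf u_i,\mathbf u_j\rangle$. Lemma B.4 gives the first bound.

At most $k\sqrt N$ nodes lie within distance $\frac12\log_kN$ of a given node. Therefore
$$A_{\rm I}\le kN^{-1/2}+2dN^{-\kappa/(2\log k)}.$$
In the same way $N^{-2}\sum_{i,j}\mathbb E[y_iy_j]\to0$, so $\mathbb EQ\to0$ for comparable classes. Since $\mathbb EV\ge c_\epsilon$, Lemma B.5 applies. ∎

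*Proof of Proposition 5.2.* The spectral gap is at least $1/(\beta\tau)$. Together with Lemma B.2(a), this gives
$$0\le\mathbb E[y_iP_ty_j]\le\min\{\mathbb E[y_iy_j],\,ve^{-t/(\beta\tau)}\}\le\big(v\,\mathbb E[y_iy_j]\big)^{1/2}e^{-t/(2\beta\tau)} .$$
Integrate in $t$ and use Lemmas B.1(c), B.3(c) and B.4. The correlation coefficients $\rho_{ij}=\Sigma_{ij}/(\Sigma_{ii}\Sigma_{jj})^{1/2}$ then satisfy
$$0\le\rho_{ij}\le C_\epsilon N^{C\beta}e^{-\kappa\operatorname{dist}(i,j)/2}.$$
For large $N$, this is at most $1/N$ once $\operatorname{dist}(i,j)\ge2\kappa^{-1}(C\beta+2)\log N$. That distance is at most $L:=e^{C'/\epsilon^2}\log N$ for a suitable $C'(k,\delta)$.

The map $\mathbf z\mapsto\mathbf z/\|\mathbf z\|$ is centered and has unit norm. Expanding it in Hermite polynomials gives $|\mathbb E\langle\mathbf u_i,\mathbf u_j\rangle|\le\rho_{ij}$. This proves the first two claims.

For comparable classes, the Cauchy–Schwarz inequality gives $\mathbb EQ=O(\|\rho\|_F/N)\,\mathbb EV$. Since $\|\rho\|_F^2\le N^2q(L)+1$, Lemma B.5 gives the last claim. ∎

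### B.3 The construction

Call a node *large* if $|y_i|\ge\frac12$.

**Lemma B.6 (Broadcast).** *There is $c_1(k,\delta)>0$ such that the following holds for small $\epsilon$, with $\eta=e^{-c_1\beta}$. Consider a model on a tree with $b_i\in[\delta/2,3\delta/2]$, rooted at any node. The root is large with probability at least $1-\eta/2$, and the other values can be generated downward as follows.*

1. *The modulus of a child $j$ of $i$ is drawn from a law depending only on $|y_i|$. The child is large with probability at least $1-\eta/2$.*
2. *The edge $ij$ is declared open with probability $\tanh(\beta w_{ij}|y_i||y_j|)$.*
3. *If the edge is open, $j$ copies the sign of $i$. Otherwise it receives an independent fair sign.*

*If $i$ is large and $w_{ij}=w_*$, then with probability at least $1-\eta$ the child is large and the edge is open.*

*Proof.* The model is a Markov chain indexed by the tree. The density of $y_j$ given $y_i$ is proportional to $e^{\beta w_{ij}y_it}e^{-\beta U_j(t)}Z_j(t)$, where $Z_j$ is even and nondecreasing in $|t|$. Separating modulus and sign gives the three steps.

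As in Lemma B.1(c), each modulus dominates that of a sample from $e^{-\beta U_j}$. Since $b_j\ge\delta/2$, the function $U_j$ decreases on $[0,0.7]$ and $U_j(0.5)-U_j(0.6)\ge0.007\delta$. Comparing the intervals $[0,0.5]$ and $[0.6,0.7]$ shows that a node fails to be large with probability at most $5e^{-0.007\delta\beta}$. Also $1-\tanh(\beta w_*/4)\le2e^{-\beta w_*/2}$. Both bounds are at most $\eta/2$ for small $c_1$ and $\epsilon$. ∎

We now choose $c\le\frac12$, and then $\epsilon_0$, so small that for $\epsilon\le\epsilon_0$ Lemma B.6 applies and
$$(400kv\ell)^{52}\le\eta^{-1/2048},\qquad\log(2kK)\le\epsilon^{-2},\qquad\beta w_*\ge1. \tag{7}$$
This is possible because $\log\ell\sim c/\epsilon^2$, whereas $\log(1/\eta)=2c_1/\epsilon^2$. In particular $\ell\le10^{-4}\eta^{-1/2}$.

All weights in Algorithm 1 are at most $w_*$. For every labeling the forces are therefore admissible, and $b_i\in[\delta/2,3\delta/2]$. The tree $T$ has depth at most $D=K\log N$.

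**Lemma B.7 (Rank).** *A node of rank $j$ has $2^m$ descendants of rank $j-m$ with disjoint subtrees, for every $m\le j$. For large $N$,*
$$r\ge\frac{\log N}{3\log(2kK)},\qquad D\le\ell r\le32\ell H,\qquad N\le\Lambda,\qquad|T_o|\le N^{1-\epsilon^2/9}.$$

*Proof.* Rank is nonincreasing downward, and each node has at most one child of its own rank. The last node on a downward path of constant rank $j\ge1$ has two children of rank $j-1$. Iterating gives the first claim.

A path of length $n$ from the root has at most $r$ drops in rank. It is determined by the positions of the drops and the child chosen at each. With $x=1/(2kK)$, the number of nodes at depth $n\le D$ is therefore at most
$$\sum_{j\le r}\binom njk^j\le x^{-r}(1+kx)^n\le(2kK)^r\sqrt N .$$
For large $N$ we have $D+1\le N^{1/6}$, so $(2kK)^r\ge N^{1/3}$. This gives the first three bounds. Finally, there are at least $2^{r/2}$ nodes of rank $8H$ with disjoint subtrees. By (7), $|T_o|\le N2^{-r/2}\le N^{1-\epsilon^2/9}$. ∎

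**Lemma B.8 (The slow subtree).** *For the weights of Algorithm 1 and large $N$, $\|y_o\|_{-1}\ge\Lambda^{13}$.*

*Proof.* We construct a test function for (3).

*Step 1: a regular skeleton.* By Lemma B.7, a node of rank $8j\ge8$ has $256$ descendants of rank $8(j-1)$ with disjoint subtrees. Starting from $o$, this defines an auxiliary complete $256$-ary tree of height $H$. Its vertices of height $j$ are nodes of rank $8j$.

For an auxiliary leaf, let $L_j$ be the distance in $T$ between its ancestors of heights $j$ and $j-1$. Its *profile* is the sequence $n_j=\lfloor L_j/(32\ell)\rfloor$. Since $\sum_jn_j\le H$, there are at most $\binom{2H}H\le4^H$ profiles. So some set $\mathcal L$ of at least $64^H$ leaves has a common profile.

Call $X\subseteq\{1,\dots,H\}$ *realized* if the auxiliary tree has a subtree with root $o$ and all leaves in $\mathcal L$, in which vertices of height $j\ge1$ have three children when $j\in X$ and one child otherwise. We claim that
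$$|\mathcal L|\le\sum_{X\text{ realized}}2^{H-|X|}\,256^{|X|}. \tag{8}$$
We prove this for arbitrary leaf sets by induction on $H$. The case $H=0$ is clear. For the induction step, sum (8) over the children of the root. A set $X'$ realized at one or two children is realized at the root, where its weight doubles. If $X'$ is realized at three or more children, then $X'\cup\{H\}$ is realized at the root, with $256$ times the weight. This proves (8).

Hence $64^H\le4^H\,256^{\max|X|}$, and some realized $X$ has $|X|\ge H/2$. Fix a corresponding subtree and call it the *skeleton*.

The *link* of a skeleton vertex $u$ of height $j\ge1$ is the union of the paths in $T$ from $u$ to its skeleton children. It has at most $g_j=96\ell(n_j+1)$ edges, and $\sum_jg_j\le192\ell H$.

Generate $\mu$ by Lemma B.6 with root $o$. Call the link of $u$ *intact* if all its edges are open and all its nodes below $u$ are large. Given a large value at $u$, this has probability at least $\theta_j=(1-\eta)^{g_j}$. With $\xi=\sqrt\eta$,
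$$\sum_j\log(1/\theta_j)\le384\,\eta\ell H\le\xi H/16. \tag{9}$$

*Step 2: recursive majority.* Let $\phi(t)=\max\{-1,\min\{1,2t\}\}$. Using independent randomness, give each skeleton leaf $l$ a vote $F_l\in\{\pm1\}$ with mean $\phi(y_l)$. Every other skeleton vertex votes as the majority of its one or three children.

The function $B_u(t)=\mathbb E[F_u\mid y_u=t]$ is odd. We claim that, for $u$ of height $j$, it is nonnegative for $t>0$ and at least $\alpha_j$ for $t\ge\frac12$. Here $\alpha_0=1$ and
$$\alpha_j=\theta_j\alpha_{j-1}\quad(j\notin X),\qquad\alpha_j=\theta_j\alpha_{j-1}\frac{3-\alpha_{j-1}^2}2\quad(j\in X).$$

The claim holds at the leaves. Suppose $j\in X$ and $y_u>0$. Condition on the moduli and edge states in the link of $u$. The open cluster of $u$ has sign $+$, and the other clusters have independent fair signs. Given the signs $\sigma_1,\sigma_2,\sigma_3$ of the children, their votes are independent with means $\sigma_mB_m$, where $B_m\in[0,1]$ by induction. The conditional mean of $F_u$ is therefore
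$$\tfrac12\Big(\sum_{m=1}^3B_m\,\mathbb E\sigma_m-B_1B_2B_3\,\mathbb E[\sigma_1\sigma_2\sigma_3]\Big).$$

If no child is in the cluster of $u$, this vanishes. Otherwise some $\mathbb E\sigma_m$ equals $1$ and the others are nonnegative, so the expression is nonnegative. If the link is intact, it equals $\frac12(B_1+B_2+B_3-B_1B_2B_3)$. This is increasing in each $B_m$, and each $B_m\ge\alpha_{j-1}$. The claim follows for $j\in X$. For $j\notin X$, the same argument applies to the mean $B_1\mathbb E\sigma_1$.

*Step 3: many heights are reliable.* All $\alpha_j$ lie in $(0,1]$, and
$$0\ge\log\alpha_H=\sum_j\log\theta_j+\sum_{j\in X}\log\frac{3-\alpha_{j-1}^2}2 .$$
The terms of the last sum are nonnegative, so (9) gives $\alpha_H\ge e^{-H}$. A term with $\alpha_{j-1}<1-\xi$ is at least $\log(1+\xi/2)\ge\xi/3$. By (9), there are at most $3H/16$ such terms, and at most $H/16$ heights have $\theta_j<1-\xi$. So at least $H/4$ heights $j\in X$ satisfy $\theta_j,\alpha_{j-1}\ge1-\xi$. Call these heights *good*.

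*Step 4: leaves are rarely pivotal.* Fix a skeleton leaf $l$, with ancestor $u_j$ at height $j$. Call $l$ *pivotal* if changing its vote changes $F_o$. This requires that, at every good height $j$, the two children of $u_j$ off the path to $l$ vote differently. At each good height, one of two events must then occur:

- (i) $u_j$ is not large;
- (ii) $u_j$ is large and those two children disagree.

By Lemma B.6, event (i) has probability at most $\eta/2\le2\xi$ given the values at higher ancestors.

For (ii), reveal the links along the path from the top, each together with the subtrees and votes of its off-path children. Condition on everything revealed before the link of $u_j$, and suppose that $u_j$ is large. The link fails to be intact with probability at most $\xi$. If it is intact, each child votes against the sign of $u_j$ with probability at most $\xi/2$. So (ii) has conditional probability at most $2\xi$.

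If $l$ is pivotal, one of the two types occurs at $H/8$ or more good heights. A union bound over the type and the set of heights gives
$$\mathbb P(l\text{ is pivotal})\le2\cdot2^H(2\xi)^{H/8}.$$

*Step 5: the test function.* Let $f(y)=\mathbb E[F_o\mid y]$. It is affine in each $\phi(y_l)$, with slope $\mathbb P(l\text{ is pivotal}\mid y)$. There are at most $3^H$ skeleton leaves and $|\phi'|\le2$, so
$$\mathbb E|\nabla f|^2\le8\cdot6^H(2\xi)^{H/8}.$$
By Steps 2 and 3, $\mathbb E[y_of]=\mathbb E[y_oB_o(y_o)]\ge\alpha_H/4\ge e^{-H}/4$. Now (3) and (7) give
$$\|y_o\|_{-1}^2\ge\tfrac1{128}(6e^2)^{-H}(2\xi)^{-H/8}\ge\eta^{-H/32}\ge\eta^{-r/1024}\ge\Lambda^{26}.\qquad∎$$

*Proof of Proposition 5.3.* Use Algorithm 1. Lemma B.7 gives the size of $R$. Let $\mu_R$ be the model with $T_o$ deleted.

*Step 1: $R$ relaxes quickly.* Write $\mu_R\propto e^{y^\top My/2}\nu$, where
$$y^\top My=J\sum_{ij\text{ weak}}(y_i+y_j)^2 .$$
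Then $\nu$ is a model whose components are downward paths of at most $\ell$ nodes. Lemma B.1(a) gives $\|\operatorname{Cov}_{\nu^h}\|\le v\ell$, and $\|M\|\le2kJ=1/(2v\ell)$. Since $\ell$ does not depend on $N$, Lemma B.3(a),(b) gives $\tau(\mu_R)\le C_\epsilon$.

*Step 2: every node of $R$ responds to $o$.* For $i\in R$, let $m_i(t)$ be the mean of $y_i$ under $\mu_R$ tilted by $e^{ty_{o'}}$. It is odd, and
$$\mathbb E_\mu[y_i\mid y_{T_o}]=m_i(\omega y_o).$$
The derivative $m_i'$ is a covariance, so $|m_i'|\le v$. The second derivative is the tilted mean of $(y_i-m_i)(y_{o'}-m_{o'})^2$. For $|t|\le1$, the tilted fourth moment of $y_{o'}$ is at most $\mathbb E_{\mu_R}[y_{o'}^4e^{|y_{o'}|}]\le C$, by Lemma B.1(b). Hence $|m_i''|\le C$ on $[-1,1]$.

Put $\chi_i=m_i'(0)=\mathbb E_{\mu_R}[y_iy_{o'}]$. By Lemma B.6 with root $o'$, this is the mean of $|y_iy_{o'}|$ times the indicator that the path from $o'$ to $i$ is open. A downward path of $T$ has at most $r+D/\ell\le2r$ weak edges. So the path from $o'$ to $i$ has at most $4r$ weak edges, and at most $2\ell r$ edges in total.

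From a large node, a weak edge is open and leads to a large node with probability at least $\frac12\tanh(J/4)\ge J/16$. Since $\eta\ell\le1$,
$$\chi_i\ge\tfrac18(1-\eta)^{2\ell r}(J/16)^{4r}\ge\tfrac18(64e\,kv\ell)^{-4r}\ge\Lambda^{-1}.$$

*Step 3: the response dominates.* Let $g_i(t)=m_i(\omega t)-\chi_i\omega t$, and let $\pi$ be the projection of $\mathbb R$ onto $[-\Lambda,\Lambda]$. Decompose
$$y_i-\chi_i\omega y_o=\big[y_i-m_i(\omega y_o)\big]+g_i(\pi y_o)+\big[g_i(y_o)-g_i(\pi y_o)\big].$$
We bound the three terms in the norm $\|\cdot\|_{-1}$ of the full model.

- The first has norm at most $C_\epsilon$, by (5) with $W=T_o$ and Step 1.
- The function $g_i\circ\pi$ is odd and $C\omega^2\Lambda$-Lipschitz. By Lemma B.2(b), the second has norm at most $C\omega^2\Lambda\|y_o\|_{-1}$.
- The third is odd and bounded by $2v|y_o|\mathbf 1_{|y_o|>\Lambda}$. Its second moment is at most $Ce^{-\Lambda^2/2}$, by Lemma B.1(b). The couplings are supported on the tree $T$, so Lemma B.3(c) gives $\tau(\mu)\le C_\epsilon\Lambda^{C\beta}$. By (5) with $W=\emptyset$, its norm is at most $1$ for large $N$.

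Now use $\omega=\Lambda^{-7}$, $\chi_i\ge\Lambda^{-1}$, Lemma B.8 and $\Lambda\ge N$. For large $N$,
$$\frac{\|y_i/(\chi_i\omega)-y_o\|_{-1}}{\|y_o\|_{-1}}\le C\omega\Lambda^2+\frac{C_\epsilon\Lambda}{\omega\Lambda^{13}}\le N^{-4}. \tag{10}$$

*Step 4: normalization.* Let $\varsigma^2=2\beta\Sigma_{oo}$ and $\mathbf e_i=s_i\mathbf z_i/(\chi_i\omega)-s_o\mathbf z_o$. By (4) and (10), $\mathbb E\|\mathbf e_i\|^2\le dN^{-8}\varsigma^2$. Therefore
$$\mathbb P\Big(\max_{i\in R}\|\mathbf e_i\|>\frac\varsigma{4N^2}\Big)\le\frac{16d}{N^3},\qquad\mathbb P\Big(\|\mathbf z_o\|<\frac\varsigma{2N}\Big)\le\frac1{2N}.$$
Outside these two events, $\|s_i\mathbf u_i-s_o\mathbf u_o\|\le2\|\mathbf e_i\|/\|\mathbf z_o\|\le1/N$ for all $i\in R$. Take $\mathbf u=s_o\mathbf u_o$. In that case $\|N^{-1}\sum_is_i\mathbf u_i\|\ge1-3N^{-\epsilon^2/9}$, which gives the bound on $A_{\rm II}$. ∎

### B.4 The optimum and the need for normalization

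*Proof of Proposition 5.4.* Proposition 5.1 gives the statement on $A_{\rm I}$. Proposition 5.2 gives the upper bound on $A_{\rm II}$ for every $\epsilon$.

For the lower bound, fix $K\ge1$ and $\gamma>0$, and put $L=K\log N$. Call a ball of radius $L$ *heavy* if it has at least $\gamma N$ nodes. Let $W_1,W_2,\dots$ be the components of the neighbor graph induced on the union of the heavy balls. Each has at least $\gamma N$ nodes. Every heavy ball lies in one component, and centers of the other balls account for at most $\gamma N^2$ ordered pairs at distance at most $L$. Hence
$$\sum_m|W_m|^2\ge\big(q(L)-\gamma\big)N^2 .$$

A maximal disjoint family of heavy balls has at most $1/\gamma$ members. In the induced graph, every node is within distance $3L$ of one of their centers. A geodesic has at most $6L+1$ nodes within that distance of a given center. So each $W_m$ has diameter at most $(6L+1)/\gamma$.

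For $\epsilon$ small in terms of $K,\gamma$ and $N$ large, Proposition 5.3 applies to every $W_m$. Use its weights there, and weight zero on all other pairs. Different components of the coupling graph are independent and centered, so
$$A_{\rm II}\ge(1-o(1))\sum_m(|W_m|/N)^2\ge q(K\log N)-\gamma-o(1).$$
Let $N\to\infty$, then $\epsilon\to0$, and finally $\gamma\to0$ and $K\to\infty$. ∎

*Proof of Proposition 6.1.* Here $N=(m+2)2^m-1$ and the diameter is $4m\le6\log N$. Let $W$ be the binary tree, so that $|W|\le2N/m$. Put $\bar\varsigma^2=N^{-1}\sum_i\Sigma_{ii}\ge c_\epsilon$. By (4) and Lemma B.5, it suffices to show that $\|\sum_{i\in I}y_i\|_{-1}=o(N\bar\varsigma)$ for each class $I$.

Given $y_W$, the pendant paths are independent. For the $n$th node $i$ on the path attached to a leaf $u$, write $\mathbb E[y_i\mid y_W]=\psi_i(y_u)$. The function $\psi_i$ is odd.

For ferromagnetic models with even quartic potentials, the Griffiths and GHS inequalities [17] state that every mean is nondecreasing and concave in each external field, as long as the fields are nonnegative. So the Lipschitz constant of $\psi_i$ is $\psi_i'(0)$. This is at most $\beta$ times the covariance of $y_i$ and the first node of the path, in the model on that path alone. By Lemma B.4, it is at most $C_\epsilon e^{-\kappa n}$.

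Summing over $n$ and applying Lemma B.2(b) gives
$$\Big\|\sum_{i\in I\cap W}y_i+\sum_{i\in I\setminus W}\psi_i\Big\|_{-1}\le C_\epsilon\sum_{u\in W}\|y_u\|_{-1}\le C_\epsilon\sqrt{|W|N}\,\bar\varsigma=o(N\bar\varsigma).$$
The remainder $g=\sum_{i\in I\setminus W}(y_i-\psi_i)$ has conditional mean zero, and $\mathbb Eg^2\le2^mm^2v$. By (5) and Lemma B.3(c) on each path,
$$\|g\|_{-1}^2\le C_\epsilon m^{C\beta+2}\,2^m=o(N^2).$$
Since $\bar\varsigma^2\ge c_\epsilon$, the two estimates give the required bound. ∎
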